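# On the worst-case value of regularization and adaptive resource distribution in quantum detector tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum detector tomography (QDT) can be tuned by regularizing the estimator and by redistributing the copies among the probe states. We study what each can achieve in the worst case over $n$-outcome detectors in dimension $d$. Probes are sent one at a time without an ancilla, and the target error $\varepsilon$, at most a small constant, is measured in the operational distance. For every informationally complete probe family, we determine up to universal constants the number of copies needed when the probes are fixed in advance. Least squares with a physical correction attains this number, so regularization cannot improve its order. For binary detectors, neither can adaptive probing. With many outcomes the situation changes. If all pure probes are available, alternating regularized estimation with re-optimization of the resource distribution needs $\tilde O\big((d^3+\sqrt n\,d^{5/2})/\varepsilon^2+nd/\varepsilon^4\big)$ copies, against the nonadaptive optimum $\Theta\big((d^3+nd^2)/\varepsilon^2\big)$. The better of these two bounds is optimal among adaptive protocols up to logarithms, except possibly when $d<n<d^3\varepsilon^4$. All bounds count copies, not computing time.

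## 1 Introduction

Quantum experiments are read out through detectors, and QDT calibrates a detector from its response to known probe states [1,2]. Least squares (LS) followed by a physical correction is a standard reconstruction method [3], but it becomes ill-conditioned when the available probes resemble each other.

Xiao et al. [4] addressed this problem with kernel-based regularization from system identification [5]. They characterized the asymptotic mean squared error (MSE) for a fixed kernel and the best kernel, which depends on the unknown detector. They optimized the resource distribution only without regularization, because the regularized criterion depends on the detector too. They also asked how a data-dependent kernel should be chosen. Two basic questions lie behind these. How many copies can any regularization save with given probes? And can the detector-dependent resource distribution be found cheaply enough to be useful?

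The closest finite-sample result is due to Zambrano, Ramos-Calderer and Kueng [6]. For unrestricted, nonadaptive, single-copy probes, they obtained the optimal order $(d^3+nd^2)/\varepsilon^2$ in the operational distance. Their lower bounds do not cover adaptive probes and are not tailored to a given probe family. Results for related tasks might suggest that adaptivity is of little use. It does not improve single-copy state tomography in trace distance [7], and adaptive lower bounds match nonadaptive upper bounds for broad classes of channels in diamond distance [8]. With ancillas and joint measurements, which we exclude, binary detectors can be learned from $O(d^2/\varepsilon^2)$ uses [9].

In this paper, we answer both questions in the worst-case sense. Our contributions are the following, for $\varepsilon$ below a universal constant.

(i) For every informationally complete (I.C.) probe family, we give the nonadaptive sample complexity up to universal constants and show that unregularized LS attains it. For binary detectors the same formula holds against adaptive protocols.

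(ii) When all pure probes are available, we construct an adaptive protocol that beats the bound of [6]. For $n=d^2$ and fixed $\varepsilon$, it uses $\tilde O(d^{7/2})$ copies, although the detector has $d^4-d^2$ real parameters.

(iii) We prove an adaptive lower bound that matches our upper bound up to logarithms outside the range $d<n<d^3\varepsilon^4$. For unrestricted probes and $n$ polynomial in $d$, it follows that adaptivity saves a power of $d$ exactly when both $n/d$ and $d\varepsilon^2$ are at least a power of $d$.

Several ingredients have precedents. Gaussian-width design criteria appear in linear bandits [10], and linear estimators are minimax up to logarithms in a class of Gaussian inverse problems [11]. Lemma 2 is in the spirit of Bernoulli factories [12]. Section 4 uses matrix exponentiated gradient [13], outcome splitting from distribution testing [14], and the principle that a quadratic functional is cheaper to estimate than the underlying parameter [15]. Learnability of a measurement from about $d$ examples, on average over a fixed input distribution, was shown in [16]. The main new step is to turn such average guarantees into a guarantee for every input state in few rounds.

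Section 2 formulates the problem. Section 3 treats given probe families. Sections 4 and 5 give the adaptive upper and lower bounds, and Section 6 concludes.

**Notation.** $\mathcal H$ is the real space of Hermitian $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$, Frobenius norm $\|\cdot\|$ and operator norm $\|\cdot\|_\infty$. The map $H\mapsto\langle A,H\rangle A$ is written $A\otimes A$. Pure states $\psi,\varphi$ are identified with their projectors. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $d,n\ge2$ and $0<\varepsilon\le\varepsilon_0$ for a small universal $\varepsilon_0$. The symbol $\tilde O$ hides powers of $\log(nd/\varepsilon)$.

## 2 Preliminaries and problem formulation

### 2.1 Problem formulation of QDT

A detector is a positive-operator-valued measure (POVM) $P=(P_1,\dots,P_n)$, with $P_i\ge0$ and $\sum_iP_i=I$. On input $\rho$ it returns $i$ with probability $\operatorname{Tr}(P_i\rho)$. The operational distance is

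$$D(P,Q)=\max_\rho\frac12\sum_i|\operatorname{Tr}((P_i-Q_i)\rho)|=\frac12\max_{s\in\{\pm1\}^n}\Big\|\sum_is_i(P_i-Q_i)\Big\|_\infty ,\tag{1}$$

where $\rho$ ranges over all states. This formula defines a norm distance on $\mathcal H^n$.

A *probe family* $\mathcal S$ is a compact set of states. A protocol sends $\rho_1,\dots,\rho_N\in\mathcal S$, records outcomes $y_1,\dots,y_N$, and returns a POVM $\hat P$. It may be randomized. In an *adaptive* protocol, $\rho_t$ may depend on earlier outcomes. In a *static* protocol, all probes are chosen before any outcome is seen. The estimator is arbitrary in both cases. Thus the kernel-based, cross-validated and multi-step regularizations of [4] are all static here.

Let $N_{\rm st}(\varepsilon)$ and $N_{\rm ad}(\varepsilon)$ be the least $N$ for which a static, respectively adaptive, protocol achieves $\sup_P\mathbb E D(\hat P,P)\le\varepsilon$.

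We assume that $\mathcal S$ is I.C., that is, it spans $\mathcal H$. Otherwise some $H$ with $\|H\|_\infty=1$ is orthogonal to all probes. The two binary detectors with $P_1=(I\pm H)/2$ are then indistinguishable and at distance $1$, so both complexities are infinite.

### 2.2 Standard tools

We use the following facts; see [17,18] for (F1)–(F3).

**(F1) Gaussian vectors.** Let $G\neq0$ be a centered Gaussian vector and $\|\cdot\|_*$ a norm. Then $\mathbb E\|G\|_*$ is monotone in the covariance, and $\mathbb E\|G\|_*^2\le3(\mathbb E\|G\|_*)^2$. For every fixed $A$,
$$\mathbb P\big(\|G-A\|_*\le\tfrac12\mathbb E\|G\|_*\big)\le\tfrac12 .$$
This combines Anderson's inequality with the isoperimetric bound $\mathbb E\|G\|_*\le1.6\operatorname{median}\|G\|_*$. A standard Gaussian element of $\mathcal H$, or a symmetric $d\times d$ matrix of independent signs, has expected operator norm at most $C\sqrt d$.

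**(F2) Haar states.** For a Haar-random pure state $\varphi$, $X\in\mathcal H$ and $j\ge2$,
$$\mathbb E[\varphi\operatorname{Tr}(X\varphi)]=\frac{X+\operatorname{Tr}(X)I}{d(d+1)},\qquad \Big(\mathbb E\Big|\operatorname{Tr}(X\varphi)-\frac{\operatorname{Tr}X}d\Big|^j\Big)^{1/j}\le\frac{Cj\|X\|}d .$$
The second bound follows by normalizing a complex Gaussian vector and applying Jensen's inequality. Comparing second and fourth moments gives $\mathbb E|\operatorname{Tr}(X\varphi)|\ge c\|X\|/d$.

**(F3) Concentration.** A convex $v$-Lipschitz function of independent variables, each ranging over an interval of length $2$, exceeds its mean by $t$ with probability at most $e^{-t^2/(8v^2)}$.

Next take $N$ independent copies of a real variable $Y$, and let $x\ge1$. If $\mathbb E|Y|^j\le(Cj)^jv^2u^{j-2}$ for all $j\ge2$, Bernstein's inequality bounds the error of the sample mean by $C(v\sqrt{x/N}+ux/N)$, except with probability $2e^{-x}$. If only $\operatorname{Var}Y\le v^2$ and $N\ge Cx$, the median-of-means estimate has error at most $Cv\sqrt{x/N}$, except with probability $e^{-x}$ [19].

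**(F4) Sparsification [20].** If $R=\sum_jv_j\otimes v_j$ on a real space of dimension $p$, there are weights $s_j\ge0$, at most $4p$ of them nonzero, with $R\le\sum_js_jv_j\otimes v_j\le9R$.

**(F5) Two-point bound [21].** If a parameter equals $\delta$ under one law and $-\delta$ under another, every estimator has average absolute error at least $\delta(1-\mathrm{TV})$. Moreover, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

### 2.3 Resource distributions

A resource distribution is a probability measure $\eta$ on $\mathcal S$. Its information matrix is $R_\eta=\mathbb E_{\rho\sim\eta}\,\rho\otimes\rho$. By Carathéodory's theorem, finitely supported $\eta$ produce all such matrices. For invertible $R_\eta$, let $G_\eta\in\mathcal H$ be centered Gaussian with covariance $R_\eta^{-1}$, and put

$$w(\eta)=\mathbb E\|G_\eta\|_\infty,\qquad\sigma(\eta)^2=\max_{\psi\ \rm pure}\langle\psi,R_\eta^{-1}\psi\rangle .$$

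The two characteristics of the probe family are $w=\inf_\eta w(\eta)$ and $\sigma=\inf_\eta\sigma(\eta)$.

**Lemma 1.** *Always $w^2\ge d^3/3$ and $\sigma^2\ge2d^2/3$. If $\mathcal S$ contains all pure states, then $w^2\le Cd^3$ and $\sigma^2\le d(d+1)$.*

*Proof.* Since $\operatorname{Tr}R_\eta\le1$ and $\dim\mathcal H=d^2$, we have $\operatorname{Tr}R_\eta^{-1}\ge d^4$. Hence $\mathbb E\|G_\eta\|_\infty^2\ge d^3$, and (F1) gives the first bound. By (F2), $R_{\rm Haar}\ge\mathrm{id}/(d(d+1))$. Averaging over Haar $\psi$ gives $\sigma(\eta)^2\ge d^4/(d(d+1))$. The upper bounds follow by taking $\eta$ to be the Haar measure. $\square$

## 3 Regularization in QDT with given probe states

**Theorem 1.** *For every I.C. probe family, the following statements hold.*

*(i) The static complexity satisfies*
$$c\,\frac{w^2+n\sigma^2}{\varepsilon^2}\le N_{\rm st}(\varepsilon)\le C\,\frac{w^2+n\sigma^2}{\varepsilon^2}.\tag{2}$$
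*The upper bound is attained by unregularized LS followed by projection onto the POVMs in the distance $D$.*

*(ii) $N_{\rm ad}(\varepsilon)\ge cw^2/\varepsilon^2$.*

*(iii) If $N\ge Cw^2$, the smallest worst-case final MSE $\mathbb E\sum_i\|\hat P_i-P_i\|^2$ of an adaptive protocol is within universal constant factors of $\inf_\eta\operatorname{Tr}(R_\eta^{-1})/N$. Static LS followed by Frobenius projection attains this order.*

For the adaptive lower bounds, we use as a prior the uncertainty that would remain after an optimal static experiment. To keep the posterior exactly Gaussian, we generate detector outcomes from Gaussian observations.

**Lemma 2.** *There are a constant $\kappa\in(0,1)$, a random variable $\lambda>0$ with finite mean, and a function $\Psi$ with $|\Psi|\le1$, such that*
$$\mathbb E\,\Psi(\lambda,\,x+g/\sqrt\lambda)=\kappa x\qquad(|x|\le1),$$
*where $g$ is standard normal and independent of $\lambda$.*

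*Proof.* Take a smooth, odd, $2\pi$-periodic function equal to $x$ on $[-1,1]$, and expand it as $\sum_{k\ge1}\beta_k\sin kx$. Put $\beta=\sum_k|\beta_k|\ge1$. Let $\lambda=k^2$ with probability $|\beta_k|/\beta$. Smoothness gives $\mathbb E\lambda<\infty$. Define $\Psi(k^2,z)=\operatorname{sign}(\beta_k)\sin kz$. Since $\mathbb E\sin(kx+g)=e^{-1/2}\sin kx$, the claim holds with $\kappa=e^{-1/2}/\beta$. $\square$

**Lemma 3.** *Let $\|\cdot\|_*$ be a norm on $\mathcal H$ and $v=\inf_\eta\mathbb E\|G_\eta\|_*$. Every adaptive protocol with $N$ copies satisfies*
$$\sup_P\mathbb E\|\hat P_1-P_1\|_*\ge\frac{cv}{\sqrt{w^2+N}} .$$

*Proof.* Choose $\eta_0$ with $w(\eta_0)\le2w$ and put $N_*=400w^2$. Draw $H$ from the centered Gaussian law with precision $N_*R_{\eta_0}$. Markov's inequality gives $\mathbb P(\|H\|_\infty>1)\le1/10$.

When the protocol requests $\rho_t$, draw fresh $\lambda_t,g_t$ as in Lemma 2 and form
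$$z_t=\operatorname{Tr}(H\rho_t)+g_t/\sqrt{\lambda_t}.$$
Return outcome $1$ with probability $(1+\Psi(\lambda_t,z_t))/2$, and outcome $2$ otherwise. Whenever $\|H\|_\infty\le1$, the protocol sees exactly the detector $P_{1,2}=(I\pm\kappa H)/2$, with all other elements zero.

Condition on all $\lambda_t,z_t,y_t$ and on the internal randomness of the protocol. Each $\rho_t$ is determined by the past, so the likelihood of $H$ is proportional to $\prod_t\exp[-\lambda_t(z_t-\operatorname{Tr}(H\rho_t))^2/2]$. The posterior is therefore Gaussian, with precision

$$N_*R_{\eta_0}+\sum_t\lambda_t\,\rho_t\otimes\rho_t=\Big(N_*+\sum_t\lambda_t\Big)R_\eta$$

for some data-dependent resource distribution $\eta$.

The estimate $\hat H=(2\hat P_1-I)/\kappa$ is fixed under this conditioning. By (F1), with probability at least $1/2$,
$$\|\hat H-H\|_*\ge\frac v{2\sqrt{N_*+\sum_t\lambda_t}}.$$
Also $\sum_t\lambda_t\le10N\,\mathbb E\lambda$ with probability at least $9/10$. These two events and $\|H\|_\infty\le1$ hold together with probability at least $3/10$. Averaging over $H$ proves the lemma. $\square$

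*Proof of Theorem 1.* **Adaptive lower bounds.** Apply Lemma 3 to the operator norm. Since $D(\hat P,P)\ge\|\hat P_1-P_1\|_\infty/2$, accuracy $\varepsilon$ requires $\varepsilon\ge cw/\sqrt{w^2+N}$. This gives (ii) for small $\varepsilon_0$. Applying the lemma to the Frobenius norm, for which $(\mathbb E\|G_\eta\|)^2\ge\operatorname{Tr}(R_\eta^{-1})/3$, gives the lower bound in (iii).

**Static lower bound.** By (ii), only the term $n\sigma^2$ remains. Let $\eta$ be the expected empirical distribution of the probes. There is an $H$ with
$$\|H\|_\infty=1,\qquad\langle H,R_\eta H\rangle\le\sigma^{-2}.$$
If $R_\eta$ is singular, take $H$ in its null space. Otherwise normalize $R_\eta^{-1}\psi$, where $\psi$ attains $\sigma(\eta)$.

Put $m=\lfloor n/2\rfloor$ and $\delta=9\varepsilon\le1/2$. For $s\in\{\pm1\}^m$ define
$$P_{2i-1}=\frac{I+\delta s_iH}{2m},\qquad P_{2i}=\frac{I-\delta s_iH}{2m},$$
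with a zero last element if $n$ is odd. Evaluate (1) at an eigenstate of $H$ with eigenvalue $\pm1$. This gives $D(\hat P,P)\ge\frac{\delta}{4m}\sum_i|\hat s_i-s_i|$ for real estimates $\hat s_i$ determined by $\hat P$.

Flipping one sign changes the outcome law at $\rho$ by at most $8\delta^2\operatorname{Tr}(H\rho)^2/m$ in $\chi^2$. The two transcript laws therefore have divergence at most $8N\delta^2/(m\sigma^2)$. If $N\le m\sigma^2/(16\delta^2)$, then (F5) gives average risk at least $\delta/8>\varepsilon$.

**Upper bounds.** Fix a finitely supported $\eta$ with $R_\eta$ invertible, and let $N_1\ge d^2$. By (F4), there are weights $\eta'_j$ on at most $4d^2$ probes with $R_\eta\le R_{\eta'}\le9R_\eta$. Their sum is $\langle I,R_{\eta'}I\rangle\le9$. Use $\lceil N_1\eta'_j\rceil$ copies of probe $j$. This takes at most $13N_1$ copies, and $J=\sum_t\rho_t\otimes\rho_t\ge N_1R_\eta$.

With $v_t=J^{-1}\rho_t$, the LS estimate is $\hat E_i=\sum_t\mathbf 1\{y_t=i\}v_t$, and $\sum_tv_t\otimes v_t=J^{-1}$. It is unbiased and
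$$\mathbb E\sum_i\|\hat E_i-P_i\|^2\le\operatorname{Tr}J^{-1}.$$
Frobenius projection cannot increase the error, which completes (iii).

For a fixed $s\in\{\pm1\}^n$,
$$\sum_is_i(\hat E_i-P_i)=\sum_t\xi_tv_t,\qquad\xi_t=s_{y_t}-\mathbb Es_{y_t}.$$
The $\xi_t$ are independent and centered, and each ranges over an interval of length $2$. Symmetrization, contraction and comparison with standard normal multipliers $g_t$ [17] give
$$\mathbb E\Big\|\sum_t\xi_tv_t\Big\|_\infty\le C\,\mathbb E\Big\|\sum_tg_tv_t\Big\|_\infty\le\frac{Cw(\eta)}{\sqrt{N_1}}.$$
The norm is a convex function of $\xi$ with Lipschitz constant at most $\sigma(\eta)/\sqrt{N_1}$. By (F3) and a union bound over the $2^n$ sign vectors,
$$\mathbb ED(\hat E,P)\le C\,\frac{w(\eta)+\sqrt n\,\sigma(\eta)}{\sqrt{N_1}}.$$
Projection in $D$ at most doubles the error. Finally, take $\eta$ to be the equal mixture of near-minimizers of $w(\cdot)$ and $\sigma(\cdot)$, so that $w(\eta)\le2w$ and $\sigma(\eta)\le2\sigma$. $\square$

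**Remark 1.** Since $\sigma\le\sqrt{\pi/2}\,w$, binary detectors have $N_{\rm ad}\asymp N_{\rm st}\asymp w^2/\varepsilon^2$, however ill-conditioned the probes are. Part (iii) shows that the A-optimal criterion used in [4], with unit weights, gives the minimax order once $N\ge Cw^2$. These are worst-case statements. They are compatible with the gains reported in [4] for detectors that fit a chosen kernel.

## 4 Adaptive resource distribution with regularization

For unrestricted probes, Lemma 1 turns (2) into the order $(d^3+nd^2)/\varepsilon^2$ of [6]. We now go below it.

**Theorem 2.** *If $\mathcal S$ contains all pure states, then*

$$N_{\rm ad}(\varepsilon)\le C\log^{13}\!\Big(\frac{nd}\varepsilon\Big)\,\frac{d^3+\sqrt n\,d^{5/2}+nd\min\{d,\varepsilon^{-2}\}}{\varepsilon^2}.\tag{3}$$

*The probes can be sent in $O(\log^2(d/\varepsilon))$ batches, each chosen before any of its outcomes is seen.*

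The proof occupies this section. Theorem 1 covers $n\le d$ and $\varepsilon\le d^{-1/2}$, so we assume $n>d$ and prove (3) with $\varepsilon^{-2}$ in place of the minimum.

Each round selects a resource distribution from Haar data, fits the detector on average over that distribution, and makes a regularized update. The round halves the squared distance from the current error to the set of errors that are small on every test state.

### 4.1 Reduction and weighted errors

Under a Haar probe, outcome $i$ has probability $t_i=\operatorname{Tr}(P_i)/d$. Let $\hat t_i$ be the frequencies from $Cn\log n$ such probes. By Chernoff's bound, with probability at least $7/8$ we have $\hat t_i\ge t_i/2$ whenever $t_i\ge1/n$.

Split outcome $i$ into $1+\lfloor n\hat t_i\rfloor$ equally likely labels. The new detector has $n'\in[n,2n]$ outcomes, each of trace at most $2d/n\le4d/n'$. Merging labels at the end does not increase $D$. Renaming $n'$ as $n$, we may assume

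$$\operatorname{Tr}P_i\le\tau:=4d/n\le4 .\tag{4}$$

For $U,V\in\mathcal H^n$, write
$$(U,V)=n\sum_i\langle U_i,V_i\rangle,\quad|U|^2=(U,U),\quad|U|_{\max}=\max_i\|U_i\|,\quad U_i(\psi)=\operatorname{Tr}(U_i\psi).$$
By (4), $|P|^2\le4d^2$.

Let $\mathcal N$ be the pure states given by a $1/4$-net of the unit sphere, with $\#\mathcal N\le9^{2d}$. Then $\|H\|_\infty\le2\max_{\psi\in\mathcal N}|\operatorname{Tr}(H\psi)|$ for $H\in\mathcal H$, so

$$D(P,Q)\le\max_{\psi\in\mathcal N}\sum_i|P_i(\psi)-Q_i(\psi)|.\tag{5}$$

Until Section 4.5, fix known weights $\omega_i(\psi)\in(0,1]$ for $\psi\in\mathcal N$. Define

$$(A_\psi U)_i=\omega_i(\psi)U_i(\psi)\,\psi,\qquad\ell_\psi(U)=(U,A_\psi U)=n\sum_i\omega_i(\psi)U_i(\psi)^2 .$$

The operator $A_\psi$ is block diagonal in $i$, with $0\le A_\psi\le I$ and $\operatorname{Tr}A_\psi\le n$.

### 4.2 Estimation on a given resource distribution

**Lemma 4.** *Suppose $\ell_\psi(P)\le K$ for all $\psi\in\mathcal N$, and let $0<\beta\le K$. Given a distribution $\nu$ on $\mathcal N$, one can use $T=\lceil160\,nd\log(4d)K/\beta^2\rceil$ independent probes from $\nu$ to find $Q'$ with*
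$$|Q'|_{\max}\le\tau,\qquad\mathbb E\,\mathbb E_{\psi\sim\nu}\,\ell_\psi(P-Q')\le\beta .$$

*Proof.* Start from $Q_i=I/n$ and put $\gamma=\beta/(40K)$. After probing with $\psi$ and observing $y$, write $p_i=P_i(\psi)$, $q_i=Q_i(\psi)$, and set
$$\zeta_i=\gamma\,\omega_i(\psi)(\mathbf 1\{y=i\}-q_i),\qquad\tilde Q_i=\exp(\log Q_i+\zeta_i\psi).$$
The next iterate is $\min\{1,\tau/\operatorname{Tr}\tilde Q_i\}\,\tilde Q_i$.

Consider the nonnegative potential
$$\Phi(Q)=\sum_i\operatorname{Tr}\big[P_i(\log P_i-\log Q_i)-P_i+Q_i\big].$$
Initially $\Phi\le d\log(4d)$, since $nP_i\le4dI$. Rescaling does not increase $\Phi$, because $t\mapsto t\operatorname{Tr}\tilde Q_i-\operatorname{Tr}(P_i)\log t$ is increasing when $t\operatorname{Tr}\tilde Q_i\ge\operatorname{Tr}P_i$.

The Golden–Thompson inequality gives $\operatorname{Tr}\tilde Q_i\le\operatorname{Tr}Q_i+(e^{\zeta_i}-1)q_i$. Since $\zeta_i\le1$, one step changes $\Phi$ by at most
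$$\sum_i\big[-\zeta_i(p_i-q_i)+\zeta_i^2q_i\big].$$
Averaging over $y$, we have $\mathbb E\zeta_i=\gamma\omega_i(p_i-q_i)$. Using $0\le q_i\le4$, we also have
$$q_i\,\mathbb E\zeta_i^2\le\gamma^2\omega_i\,q_i(p_i+q_i^2)\le10\gamma^2\omega_i\big(p_i^2+(p_i-q_i)^2\big).$$
Thus $n$ times the expected change of $\Phi$ is at most $-\frac\gamma2\ell_\psi(P-Q)+10\gamma^2K$.

Let $Q'$ be the average of the first $T$ iterates. Summing over the steps and using convexity gives
$$\mathbb E\,\mathbb E_\nu\,\ell_\psi(P-Q')\le\frac{2nd\log(4d)}{\gamma T}+20\gamma K\le\beta .$$
Each $Q'_i$ is positive with trace at most $\tau$, so $\|Q'_i\|\le\tau$. $\square$

### 4.3 On the best resource distribution for a regularized update

Let $Q\in\mathcal H^n$ be the current estimate and $\Delta=P-Q$. For a nonnegative measure $\mu$ on $\mathcal N$ with total mass $|\mu|$, put
$$A_\mu=\sum_\psi\mu(\psi)A_\psi,\qquad W_\mu=A_\mu(I+A_\mu)^{-1}.$$
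Given a fit $Q'$, we use the regularized weighted LS update

$$Q^+=\arg\min_Z\big\{(Z-Q',A_\mu(Z-Q'))+|Z-Q|^2\big\}=Q+W_\mu(Q'-Q).\tag{6}$$

We measure progress by
$$F_b(\Delta)=\min\{|\Delta-Z|^2:\ \ell_\psi(Z)\le b\text{ for all }\psi\in\mathcal N\}.$$
Fix $a>0$, an integer $L\ge1$, and numbers $b_0,b,B$ such that

$$a\le b_0,\qquad b=b_0+a/L\le2a,\qquad a\le B\le4d^2,\qquad F_{b_0}(\Delta)\le B .\tag{7}$$

The design criterion is
$$f(\mu)=\Gamma(\mu)-b|\mu|,\qquad\Gamma(\mu)=(\Delta,W_\mu\Delta).$$
Put $M=LB/a\ge1$ and $k=\lceil32LM\rceil$. Let $\mathcal M$ consist of all sums of at most $k$ point masses on $\mathcal N$, each of mass $M/k$, with repetitions allowed.

**Lemma 5.** *Under (7), the following hold.*

*(i) $\Gamma(\mu)\le B+b_0|\mu|$ for every $\mu$.*

*(ii) $F_b\big((I-W_\mu)\Delta\big)\le F_b(\Delta)-f(\mu)$ for every $\mu$.*

*(iii) Some $\mu^\circ\in\mathcal M$ satisfies $f(\mu^\circ)\ge F_b(\Delta)-B/16$.*

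*Proof.* We have
$$\Gamma(\mu)=\min_Z\big\{|\Delta-Z|^2+(Z,A_\mu Z)\big\},$$
with minimizer $Z_\mu=(I-W_\mu)\Delta$. Substituting the minimizer of $F_{b_0}(\Delta)$ proves (i).

The same identity shows that $f$ is the Lagrange dual function for $F_b(\Delta)$. Let $Z^*$ be the primal minimizer. The Lagrangian at $Z^*$ is at most $F_b(\Delta)$ by feasibility. By strong convexity it is at least $f(\mu)+|Z^*-Z_\mu|^2$. This proves (ii).

The point $Z=0$ is strictly feasible. Hence there is a dual maximizer $\mu^*$ with $f(\mu^*)=F_b(\Delta)$ and $Z_{\mu^*}=Z^*$. By (i), $0\le f(\mu^*)\le B-a|\mu^*|/L$, so $|\mu^*|\le M$.

Make $k$ independent draws, each giving $\psi$ with probability $\mu^*(\psi)/M$ and nothing with the remaining probability. Give each drawn state mass $M/k$. The resulting $\mu\in\mathcal M$ has mean $\mu^*$. For every $\mu$,
$$\Gamma(\mu)\ge2(Z^*,A_\mu\Delta)-(Z^*,A_\mu Z^*)-|A_\mu Z^*|^2,$$
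because the difference is $(Z^*-Z_\mu,(A_\mu+A_\mu^2)(Z^*-Z_\mu))$. Equality holds at $\mu^*$.

Since $|A_\psi Z^*|^2\le\ell_\psi(Z^*)\le b$, taking expectations yields
$$\mathbb Ef(\mu)\ge f(\mu^*)-\mathbb E|(A_\mu-A_{\mu^*})Z^*|^2\ge f(\mu^*)-\frac{M^2b}k\ge f(\mu^*)-\frac B{16}.\qquad\square$$

**Remark 2.** The function $\Gamma$ is linear in the operators $\Delta_i\otimes\Delta_i$, which are the best kernels of [4,5] for the current residual. This is the detector dependence that obstructs resource optimization in [4]. The next lemma estimates $\Gamma$ directly, without requiring an accurate estimate of any individual kernel.

### 4.4 Selecting the resource distribution from data

**Lemma 6.** *Assume (7) and $|\Delta|_{\max}\le L\tau$. Let $0<\delta<1$ and $\Lambda=L/\delta$. From*
$$C\Lambda^3\big(d^3+\sqrt n\,d^{5/2}\big)/a$$
*fresh Haar probes, one can select $\hat\mu\in\mathcal M$ such that $f(\hat\mu)\ge F_b(\Delta)-B/8$ with probability at least $1-3\delta$.*

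*Proof.* A Haar probe $\varphi$ with outcome $y$ gives the single-copy LS estimate of [6],
$$V_i=\mathbf 1\{y=i\}\,d\big((d+1)\varphi-I\big).$$
By (F2), $\mathbb EV=P$.

For $U\in\mathcal H^n$, put $X_i=(d+1)U_i(\varphi)-\operatorname{Tr}U_i$, so that $(V,U)=ndX_y$. By (F2) and (4), $\mathbb EP_i(\varphi)^2\le32/n^2$ and $(\mathbb E|X_i|^{2j})^{1/2}\le(Cj\|U_i\|)^j$. The Cauchy–Schwarz inequality gives, for $j\ge2$,

$$\mathbb E|(V,U)|^j=(nd)^j\sum_i\mathbb E\big[P_i(\varphi)|X_i|^j\big]\le(Cj)^j\,d^2|U|^2\,\big(nd\,|U|_{\max}\big)^{j-2}.\tag{8}$$

In particular, $\operatorname{Var}(V,U)\le C_0d^2|U|^2$ for a universal $C_0$.

For $\mu\in\mathcal M$, Lemma 5(i), the inequalities $W_\mu^2\le W_\mu\le A_\mu$ and the block structure give

$$|W_\mu\Delta|^2\le3LB,\qquad nd\,|W_\mu\Delta|_{\max}\le4Ld^2,\qquad\operatorname{Tr}W_\mu^2\le nM .\tag{9}$$

Put $x=\log(2\,\#\mathcal M/\delta)$. Since $\#\mathcal M\le(9^{2d}+1)^k$, we have $x\le C\Lambda^2dB/a$. We use two independent samples of $N_0$ probes each.

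**First sample.** Let $\bar E$ be its average of $V$, and put $U_\mu=W_\mu(\bar E-Q)$. By (8) and (9),
$$\mathbb E|U_\mu|^2\le3LB+\frac{C_0d^2nM}{N_0}=\delta\Theta,\qquad\Theta:=\Lambda B\Big(3+\frac{C_0nd^2}{aN_0}\Big).$$
Retain only those $\mu$ for which $|U_\mu|^2\le\Theta$. The zero measure is always retained. The measure $\mu^\circ$ does not depend on this sample, so it is retained with probability at least $1-\delta$.

By (8), (9), Bernstein's inequality and a union bound, except with probability $\delta$, all $\mu\in\mathcal M$ satisfy
$$|(\Delta,U_\mu)-\Gamma(\mu)|=|(\bar E-P,W_\mu\Delta)|\le C\Big(d\sqrt{\frac{\Theta x}{N_0}}+\frac{Ld^2x}{N_0}\Big).$$

**Second sample.** Condition on the first sample. For each retained $\mu$, let $\hat\Gamma(\mu)$ be the median-of-means estimate of $\mathbb E(V-Q,U_\mu)=(\Delta,U_\mu)$. The variance of one term is at most $C_0d^2\Theta$. If $N_0\ge Cx$, then except with probability $\delta$, all these estimates have error at most $Cd\sqrt{\Theta x/N_0}$.

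Substituting the bounds on $x$ and $\Theta$, every retained $\mu$ satisfies

$$\frac{|\hat\Gamma(\mu)-\Gamma(\mu)|}B\le C\Lambda^{3/2}\sqrt{\frac{d^3}{aN_0}+\frac{nd^5}{a^2N_0^2}}+\frac{C\Lambda^3d^3}{aN_0}.$$

The stated number of probes makes this at most $1/32$. It also ensures $N_0\ge Cx$, because $B\le4d^2$. Let $\hat\mu$ maximize $\hat\Gamma(\mu)-b|\mu|$ over the retained measures. Then $f(\hat\mu)\ge f(\mu^\circ)-B/16$, and Lemma 5(iii) completes the proof. $\square$

### 4.5 Proof of Theorem 2

We first assume that all invoked estimates succeed, and account for failures at the end.

**One stage with fixed weights.** Suppose $\max_\psi\ell_\psi(P)\le K\le4d$, and let $0<a\le K$. Set
$$L=\lceil\log_2(4d^2/a)\rceil,\qquad a_r=a(1+r/L),\qquad B_r=4d^22^{-r}.$$
Starting from $Q^{(0)}=0$, we maintain

$$F_{a_r}(P-Q^{(r)})\le B_r,\qquad|Q^{(r)}|_{\max}\le r\tau .\tag{10}$$

This holds at $r=0$. For $r<L$, it implies the hypotheses of Lemma 6 with $Q=Q^{(r)}$, $b_0=a_r$, $b=a_{r+1}$ and $B=B_r$. Select $\hat\mu$ by that lemma. Lemma 5(ii) gives
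$$F_b\big((I-W_{\hat\mu})\Delta\big)\le B/8 .$$

Apply Lemma 4 with $\nu=\hat\mu/|\hat\mu|$ and $\beta=\delta a/(2L)$, taking $Q'=0$ if $\hat\mu=0$. By Markov's inequality, except with probability $\delta$,
$$(P-Q',A_{\hat\mu}(P-Q'))\le\frac{Ma}{2L}=\frac B2 .$$
Since $W_{\hat\mu}^2\le A_{\hat\mu}/4$, it follows that $|W_{\hat\mu}(P-Q')|^2\le B/8$.

Define $Q^{(r+1)}$ by (6). Then
$$P-Q^{(r+1)}=(I-W_{\hat\mu})\Delta+W_{\hat\mu}(P-Q').$$
The function $\sqrt{F_b}$ is a distance to a set, so
$$F_b(P-Q^{(r+1)})\le\big(2\sqrt{B/8}\big)^2=B_{r+1}.$$
The blocks of $W_{\hat\mu}$ and $I-W_{\hat\mu}$ are contractions, which gives the second part of (10).

After $L$ rounds we have $a_L=2a$ and $B_L\le a$. As $\sqrt{\ell_\psi}$ is a seminorm bounded by $|\cdot|$,

$$\max_{\psi\in\mathcal N}\ell_\psi(P-Q^{(L)})\le(\sqrt{2a}+\sqrt a)^2\le6a .\tag{11}$$

**Updating the weights.** Lemma 4 costs a factor $K/\beta^2$, so we reduce $K$ before asking for high accuracy. Use weights
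$$\omega_i(\psi)=\frac1{1+nu_i(\psi)},$$
starting with $u=0$. By (4), we may initially take $K=4d$.

While $K>8$, run a stage with $a=K/48$. For each $\psi\in\mathcal N$, project $(Q_i^{(L)}(\psi))_i$ onto the probability simplex in the current weighted Euclidean norm, obtaining $\hat p$. With $p_i=P_i(\psi)$, inequality (11) gives $n\sum_i\omega_i(p_i-\hat p_i)^2\le K/8$. Replace $u(\psi)$ by $u(\psi)+\hat p$. The new weights satisfy
$$\ell^{\rm new}_\psi(P)\le2n\sum_i\omega_i(p_i-\hat p_i)^2+2\sum_i\frac{n\hat p_i^2}{1+n\hat p_i}\le\frac K4+2\le\frac K2 .$$
After $S\le\log_2d$ such stages, $K\le8$ and $\sum_iu_i(\psi)=S$ for every $\psi$.

Run a last stage with $a=\varepsilon^2/(24(S+1))$, and call its output $Q$. By (11) and the Cauchy–Schwarz inequality,
$$\sum_i|P_i(\psi)-Q_i(\psi)|\le\Big(6a\sum_i\frac1{n\omega_i(\psi)}\Big)^{1/2}=\frac\varepsilon2\qquad(\psi\in\mathcal N).$$
Let $\hat P$ be a POVM minimizing $\max_{\psi\in\mathcal N}\sum_i|\hat P_i(\psi)-Q_i(\psi)|$. Since $P$ is a candidate, (5) gives $D(\hat P,P)\le\varepsilon$.

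**Counting the copies.** Put $\mathcal L=\log(nd/\varepsilon)$. There are $O(\log^2(d/\varepsilon))$ rounds with two batches each. Given earlier success, a round fails with probability at most $4\delta$. With $\delta=c\mathcal L^{-2}$, the whole procedure, including outcome splitting, succeeds with probability at least $3/4$.

In every stage, $\Lambda\le C\mathcal L^3$, $1/a\le C\mathcal L/\varepsilon^2$ and $K/a^2\le C\mathcal L^2/\varepsilon^4$. One round therefore uses at most
$$C\mathcal L^{10}\Big(\frac{d^3+\sqrt n\,d^{5/2}}{\varepsilon^2}+\frac{nd}{\varepsilon^4}\Big)$$
copies.

Finally, run $C\log(1/\varepsilon)$ independent repetitions in parallel, and merge the labels in each. Return an estimate that lies within $2\varepsilon$ of more than half of the estimates, or any estimate if none does. By Chernoff's bound, the error is at most $3\varepsilon$ except with probability $\varepsilon$. As $D\le1$ on POVMs, the expected error is at most $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ proves (3). $\square$

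## 5 Characterizing the gain from adaptivity

The factor $\varepsilon^{-4}$ in (3) cannot be removed.

**Theorem 3.** *For every probe family,*
$$N_{\rm ad}(\varepsilon)\ge c\,\frac{d^3+nd\min\{d,\varepsilon^{-2}\}}{\varepsilon^2}.\tag{12}$$

*Proof.* The first term follows from Theorem 1(ii) and Lemma 1. For the second we use Assouad's method [21].

Let $m=\lfloor n/2\rfloor$, $1\le b\le d$ and $k=\lfloor d/b\rfloor$. For $i\le m$ and $l\le k$, let $X_{il}$ be a symmetric $b\times b$ matrix with independent uniform signs on and above the diagonal. Collect all signs in $s=(s_e)_{e\in\mathcal E}$, where $\#\mathcal E=mkb(b+1)/2\ge c\,ndb$.

Call a block *good* if $\|X_{il}\|_\infty\le C_1\sqrt b$. By (F1), we can choose $C_1$ so that this has probability at least $3/4$. Suppose $\delta C_1\sqrt b\le1/2$. Put $H_{il}=\delta X_{il}$ for good blocks and $H_{il}=0$ otherwise. Let $H_i=\bigoplus_lH_{il}$, padded with zeros, and define
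$$P_{2i-1}=\frac{I+H_i}{2m},\qquad P_{2i}=\frac{I-H_i}{2m},$$
with a zero last element if $n$ is odd.

Let $\hat H_{il}$ be the $l$-th diagonal block of $2m\hat P_{2i-1}-I$. In (1), replace the maximum by an average over $l$ and over Haar states in block $l$. By (F2) in dimension $b$ and the Cauchy–Schwarz inequality,

$$D(\hat P,P)\ge\frac c{mkb}\sum_{i,l}\|\hat H_{il}-H_{il}\|\ge\frac{c_1}{\#\mathcal E}\sum_e|\hat H_e-H_e|,\tag{13}$$

where $H_e$ is the matrix entry indexed by $e$.

Let $s^e$ be $s$ with coordinate $e$ flipped. Call $(s,e)$ *regular* if the block containing $e$ is good under both $s$ and $s^e$. At least half of all pairs are regular.

For a regular pair and a probe $\rho$, only two outcome probabilities change. Each changes by at most $2\delta|\rho_e|/m$, where $\rho_e$ is the entry of $\rho$ at the position of $e$. Both are at least $1/(4m)$. The chain rule for the adaptive transcript therefore gives
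$$\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^e})\le\frac{32\delta^2}m\,\mathbb E_s\sum_t|(\rho_t)_e|^2 .$$
Since $\sum_e|\rho_e|^2\le m\|\rho\|^2\le m$, for each $s$ these divergences sum to at most $32\delta^2N$.

By (F5) and Jensen's inequality, the average of $\mathbb E_s|\hat H_e-H_e|$ over $(s,e)$ is at least
$$\delta\Big(\frac12-\sqrt{\frac{16\delta^2N}{\#\mathcal E}}\Big).$$
This is at least $\delta/4$ when $N\le\#\mathcal E/(256\delta^2)$.

Take $\delta=5\varepsilon/c_1$ and $b=\min\{d,\lfloor(2C_1\delta)^{-2}\rfloor\}$, which is at least $1$ for small $\varepsilon_0$. Then (13) gives average risk greater than $\varepsilon$ unless $N\ge c\,ndb/\varepsilon^2$. $\square$

**Corollary 1.** *Suppose $\mathcal S$ contains all pure states. Then*
$$\frac{c\min\{\sqrt{n/d},\ d\varepsilon^2\}}{\log^{13}(nd/\varepsilon)}\le\frac{N_{\rm st}(\varepsilon)}{N_{\rm ad}(\varepsilon)}\le C\max\big\{1,\min\{n/d,\ d\varepsilon^2\}\big\}.$$
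*If $n\le d$ or $n\ge d^3\varepsilon^4$, the bound (12) is attained up to logarithmic factors. Otherwise, (3) and (12) differ by at most a factor $\varepsilon\sqrt d$, apart from logarithms.*

*Proof.* The ratio bounds follow by comparing $N_{\rm st}\asymp(d^3+nd^2)/\varepsilon^2$ with (3) and (12).

The term $\sqrt n\,d^{5/2}$ is always at most $d^3+nd^2$. It is at most $d^3$ when $n\le d$, and at most $nd/\varepsilon^2$ when $n\ge d^3\varepsilon^4$. In the remaining range we have $\varepsilon>d^{-1/2}$, and the last claim follows from $d^3+nd/\varepsilon^2\ge2\sqrt n\,d^2/\varepsilon$. $\square$

## 6 Conclusion

We have studied the worst-case cost of QDT in the operational distance, with single-copy probes and no ancilla. For every I.C. probe family, the static cost has order $(w^2+n\sigma^2)/\varepsilon^2$, and regularization alone cannot reduce this order. With unrestricted pure probes, the detector-dependent resource distribution for a regularized update can be selected from data. Doing so reduces the cost polynomially when $n/d$ and $d\varepsilon^2$ are both polynomially large.

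Three questions remain open. We have not determined whether the term $\sqrt n\,d^{5/2}/\varepsilon^2$ is necessary when $d<n<d^3\varepsilon^4$. We have no formula for the adaptive cost of many-outcome detectors with a general probe family. Finally, our protocol searches exponentially large sets and carries large logarithmic factors, so a practical version requires further work.

## References

[1] J. Fiurášek, Maximum-likelihood estimation of quantum measurement, *Phys. Rev. A* 64, 024102, 2001.

[2] J. S. Lundeen et al., Tomography of quantum detectors, *Nature Physics* 5, 27–30, 2009.

[3] Y. Wang et al., Two-stage estimation for quantum detector tomography: Error analysis, numerical and experimental results, *IEEE Trans. Inf. Theory* 67, 2021.

[4] S. Xiao, Y. Wang, J. Zhang, D. Dong, S. Yokoyama, I. R. Petersen and H. Yonezawa, On the regularization and optimization in quantum detector tomography, arXiv:2207.10327.

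[5] T. Chen, H. Ohlsson and L. Ljung, On the estimation of transfer functions, regularizations and Gaussian processes—Revisited, *Automatica* 48, 2012.

[6] L. Zambrano, S. Ramos-Calderer and R. Kueng, Fast quantum measurement tomography with optimal error bounds, arXiv:2507.04500.

[7] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, When does adaptivity help for quantum state learning?, *FOCS*, 2023.

[8] K. Chen and A. Oufkir, Near-optimal incoherent tomography of low-rank quantum channels, arXiv:2609.23752.

[9] A. A. Mele and L. Bittel, Optimal learning of quantum channels in diamond distance, arXiv:2512.10214.

[10] J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson, An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits, *NeurIPS*, 2020.

[11] A. Juditsky and A. Nemirovski, Near-optimality of linear recovery from indirect observations, *Math. Stat. Learn.* 1, 2018.

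[12] M. S. Keane and G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.* 4, 1994.

[13] K. Tsuda, G. Rätsch and M. K. Warmuth, Matrix exponentiated gradient updates for on-line learning and Bregman projection, *J. Mach. Learn. Res.* 6, 2005.

[14] I. Diakonikolas and D. M. Kane, A new approach for testing properties of discrete distributions, *FOCS*, 2016.

[15] W. Kong and G. Valiant, Estimating learnability in the sublinear data regime, *NeurIPS*, 2018.

[16] H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh, The learnability of unknown quantum measurements, *Quantum Inf. Comput.* 16, 2016.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[19] G. Lugosi and S. Mendelson, Mean estimation and regression under heavy-tailed distributions: A survey, *Found. Comput. Math.* 19, 2019.

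[20] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41, 2012.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
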